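# On the number of canonical pairs that kernel CCA can return stably

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian kernels, kernel canonical correlation analysis (CCA) on $m$ training pairs reduces to two linear systems whose common right-hand side is any set of $l$ orthonormal centered vectors. Cai, Tang and Wang choose one such set and apply gradient descent. We ask whether the output can be made stable in the data: on samples with distinct points, the span of the $l$ canonical variates should vary continuously and should not depend on the order of the sample. If both views have dimension at least 5, we prove that no algorithm that always returns $l$ linearly independent variates is stable unless $\min(l,m-1-l)\le 3\log_2m+6$. If both dimensions are at least $26\log_2m+57$, we find the exact condition, $\min(l,m-1-l)\le L(m)$, where $L(m)$ is given by the digits of $m$ in prime bases. Within this limit, some choice of right-hand side makes gradient descent with small steps stable in every dimension. Where stability is impossible, the output jumps by at least $45^\circ$. The lower bounds are worst-case, and the existence proof is not constructive.

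**Keywords:** Kernel CCA; Gradient descent; Stability; Permutation equivariance; Configuration space

## 1. Introduction

Canonical correlation analysis extracts the features that two sets of variables have in common. Its kernel version [1] solves

$$\max_{f\in\mathcal H_x,\ g\in\mathcal H_y}\frac{\operatorname{Cov}[f(x),g(y)]}{\operatorname{Var}[f(x)]^{1/2}\operatorname{Var}[g(y)]^{1/2}}$$

over two reproducing kernel Hilbert spaces. Applications such as image retrieval use $l$ pairs $(f_j,g_j)$, estimated from $m$ observations. The empirical problem can be written as two linear systems [22]. Cai, Tang and Wang [7] solve them by gradient descent with an $\ell^2$-penalty, and study stability and the choice of penalty and step size.

However, the right-hand sides of these systems are far from unique. For Gaussian kernels all empirical canonical correlations equal one, and the stated aim in [7] is to find just one solution. This freedom suggests a stronger form of stability. One would like to choose the solution so that nearby training sets give nearby features, in whatever order the observations are listed. We determine how far this improvement is possible.

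- When both views have dimension at least 5, a stable algorithm of fixed rank can keep only $O(\log m)$ of the $m-1$ available directions, or discard only $O(\log m)$ of them.
- When both dimensions are at least $26\log_2m+57$, we find the exact limit. It is attained by gradient descent with suitably chosen right-hand sides.
- Beyond these limits the output jumps by at least $45^\circ$, even on bounded samples whose points are $1/m$-separated.

Eigenvector methods are known to be discontinuous at eigenvalue crossings. Our bounds also cover algorithms that use no eigenvectors and optimize nothing. Dym, Lawrence and Siegel [13] showed that point clouds admit no continuous canonical ordering. That excludes sorting the sample first, but leaves other methods open.

The closest earlier results are in topology. In our language, they treat the stronger requirement that each individual variate be stable. Known characteristic class computations [3,9,15] then imply that $l$ is smaller than the digit sum of $m$ in each prime base, in dimension at least 3. A single stable variate is impossible for prime powers $m$ in dimension at least 2 [5,20]. Avvakumov and Kudrya [2] showed that one exists whenever $m$ is neither a prime power nor twice a prime power.

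We extend existence from one variate to the exact maximal number. We also prove lower bounds when only the *span* is stable. This is the natural requirement for CCA, whose solutions are determined at best up to signs and rotations. Topologically, we determine the possible ranks of subbundles of the standard bundle over a configuration space, in the range of dimensions above. To our knowledge both results are new. The existence proof follows the prime-by-prime method of Jackowski, McClure and Oliver [18]. Over the full classifying space, subbundles can be constrained by the methods of [12,19]. For our low-dimensional bounds we use an index estimate of Blagojević, Lück and Ziegler [4].

Section 2 describes the algorithm and defines stability. Section 3 states the results, and Section 4 proves them. Section 5 gives numerical values of the limit.

## 2. Preliminaries and stable kernel CCA algorithms

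### 2.1. Preliminaries

Let $\mathcal Z$ be the set of samples $z=((x_i,y_i))_{i=1}^m$ with distinct $x_i\in\mathbb R^{n_1}$ and distinct $y_i\in\mathbb R^{n_2}$. Throughout,

$$d=\min(n_1,n_2),\qquad 1\le l\le m-2,\qquad l^*=\min(l,m-1-l).$$

The symmetric group $G=\mathfrak S_m$ reorders samples. It also acts on the space $\mathbb R^m_0$ of vectors with coordinate sum zero.

Take continuous, strictly positive definite kernels bounded by 1, for example Gaussian kernels. The centered Gram matrices $K_x,K_y$ have range $\mathbb R^m_0$ and norm at most $m$. Kernel CCA with $l$ pairs is the problem [22]

$$\max\ \operatorname{Trace}(W_x^TK_xK_yW_y)\quad\text{s.t.}\quad W_x^TK_x^2W_x=W_y^TK_y^2W_y=I_l .$$

By the Cauchy–Schwarz inequality, its solutions are exactly those of

$$K_xW_x=T,\qquad K_yW_y=T,\tag{2.1}$$

where the *target* $T$ is any $m\times l$ matrix with orthonormal columns in $\mathbb R^m_0$. In [7], $T$ comes from a singular value decomposition. The decomposed matrix is orthogonal in the present setting, so every $T$ is a valid outcome.

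Gradient descent for the $\ell^2$-penalized least squares form of (2.1) reads

$$W^0=0,\qquad W^{t+1}=W^t-\eta_t\big(K(KW^t-T)+\lambda_tW^t\big),\tag{2.2}$$

with $K=K_x$ or $K_y$. We call a schedule *admissible* if it is fixed in advance and satisfies $\lambda_t\ge0$ and $0<\eta_t\le(m^2+\lambda_t)^{-1}$.

**Definition 1.** A *rule of rank $l$* assigns an $l$-dimensional subspace $S(z)\subset\mathbb R^m_0$ to each $z\in\mathcal Z$. It is *stable* if it is continuous and $S(\sigma z)=\sigma S(z)$ for all $\sigma\in G$. It is *strongly stable* if it has a basis $v_1(z),\dots,v_l(z)$ with each $v_j$ continuous and $v_j(\sigma z)=\sigma v_j(z)$.

Suppose an algorithm always returns functions $f_1,\dots,f_l$ whose *variates*, the centered vectors $(f_j(x_i))_{i=1}^m$, are linearly independent. Their span is a rule of rank $l$. Lower bounds for rules therefore apply to all such algorithms, whatever kernel, penalty, step sizes or stopping time they use, even if these depend on the data.

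**Lemma 1.** *For an admissible schedule and any $t\ge1$, the column span of $KW^t$ is a rule of rank $l$. It is stable, or strongly stable, if and only if the column span of $T$ is.*

### 2.2. A topological representation of stability

Let $F_m$ be the space of $m$-tuples of distinct points of $\mathbb R^d$, and let $C_m=F_m/G$. The *standard bundle* over $C_m$ is

$$\zeta_m=(F_m\times\mathbb R^m_0)/G .$$

Let $\mathcal Z_0\subset\mathcal Z$ consist of the samples that lie in the unit cube and have pairwise distances at least $1/m$ in each view.

**Lemma 2.** *The following are equivalent:*

1. *there is a stable rule of rank $l$ on $\mathcal Z$;*
2. *there is one on $\mathcal Z_0$;*
3. *$\zeta_m$ has a subbundle of rank $l$.*

*The same holds for strongly stable rules and trivial subbundles.*

## 3. Theoretical analysis

**Theorem 1.** *If $d\ge5$ and a stable rule of rank $l$ exists, then $l^*\le3\log_2m+6$.*

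Some condition on $d$ is needed. For $d=1$, sorting by the scalar view gives strongly stable rules of every rank.

For a prime $p$, let $s_p(m)$ be the sum of the base-$p$ digits of $m$. Put $\delta_p(m)=1$ if some digit is at least 2, and $\delta_p(m)=0$ otherwise. Define

$$L(m)=\min_{p\le m\text{ prime}}\big(s_p(m)-1-\delta_p(m)\big).$$

**Theorem 2.** *Let $d\ge26\log_2m+57$.*

*(a) A stable rule of rank $l$ exists if and only if $l^*\le L(m)$.*

*(b) A strongly stable rule of rank $l$ exists if and only if $l\le L(m)$.*

*The "if" statements hold for every $d\ge1$. In those cases the targets can be chosen so that all iterates of (2.2) with $t\ge1$ have the stated stability, in both views and for every admissible schedule.*

When stability fails, it fails by a large amount.

**Theorem 3.** *Suppose that no stable rule of rank $l$ exists, and let $S$ be any rule of rank $l$. Then some $z\in\mathcal Z_0$ has the following property. Every neighborhood of $z$ contains $z',z''\in\mathcal Z_0$ such that, for some $\sigma,\tau\in G$, the largest principal angle between $\sigma^{-1}S(\sigma z')$ and $\tau^{-1}S(\tau z'')$ is at least $45^\circ$.*

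For an algorithm that ignores the order of the sample, these two subspaces are simply $S(z')$ and $S(z'')$.

Together with Theorem 2, the next estimate shows that the order of Theorem 1 is nearly optimal in every dimension $d\ge5$.

**Proposition 1.** *We have $L(m)\le\log_2(m+1)-1$ for all $m$, and $L(m)\ge\ln m/(\ln\ln m)^2$ on a set of integers of density one.*

## 4. Proof of theoretical results

### 4.1. Reductions

**Proof of Lemma 1.** We have $KW^t=g_t(K)T$, where $g_0=0$ and

$$g_{t+1}(s)=\big(1-\eta_t(s^2+\lambda_t)\big)g_t(s)+\eta_ts^2 .$$

Thus $g_t>0$ on $(0,m]$ for $t\ge1$. So $g_t(K)$ is an automorphism of $\mathbb R^m_0$, and both it and its inverse depend continuously and equivariantly on $z$. ∎

**Proof of Lemma 2.** A subbundle of $\zeta_m$ is the same as a continuous equivariant family of subspaces over $F_m$. A trivialization is a continuous equivariant basis. It therefore suffices to give continuous equivariant maps $\mathcal Z_0\to\mathcal Z\to F_m\to\mathcal Z_0$.

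The first is inclusion, and the second keeps a view of dimension $d$. For $w\in F_m$, put $\delta=\min_{i\ne j}\|w_i-w_j\|_\infty$ and

$$w'_{ik}=\frac1{m\delta}\operatorname{Leb}\Big((-\infty,w_{ik}]\cap\bigcup_j[w_{jk}-\delta,w_{jk}]\Big)\in[0,1].$$

If $w_{ik}-w_{jk}\ge\delta$, then $w'_{ik}-w'_{jk}\ge1/m$. The third map uses $w'$, padded with zeros, in both views. ∎

**Proof of Theorem 3.** Suppose the conclusion fails, and work in $\mathcal Z_0$. Let $P(z)$ be the orthogonal projection onto $S(z)$, and put $\mathcal P(z)=\{\sigma^{-1}P(\sigma z)\sigma:\sigma\in G\}$.

Let $r(z)$ be the supremum of the radii $r\le1$ such that any two projections in $\bigcup_{|z'-z|<r}\mathcal P(z')$ are at operator distance less than $1/\sqrt2$. The function $r$ is positive, 1-Lipschitz and $G$-invariant. Take a finite partition of unity $\psi_j$ subordinate to balls $B(z_j,r(z_j)/3)$, and set

$$M(z)=\frac1{m!}\sum_{\sigma\in G}\sum_j\psi_j(\sigma z)\,\sigma^{-1}P(z_j)\sigma .$$

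This matrix is continuous and equivariant, and its range lies in $\mathbb R^m_0$.

If $\psi_j(\sigma z)>0$, then $|\sigma^{-1}z_j-z|<r(z)/2$. Hence $M(z)$ is an average of projections at distance less than $1/\sqrt2$ from $P(z)$. Its quadratic form exceeds $1/2$ on unit vectors of $S(z)$ and is below $1/2$ on unit vectors of $S(z)^\perp$. So exactly $l$ eigenvalues exceed $1/2$, and none equals $1/2$. The corresponding spectral subspace is a stable rule on $\mathcal Z_0$, contrary to Lemma 2. ∎

### 4.2. Tools

We use standard properties of characteristic classes, obstruction theory and localization, together with four published results. Cohomology has coefficients in $\mathbb F_p$ unless stated otherwise. We write $\mathbb F_p^\pm$ for the sign representation.

**(F1)** [8] For $d\ge2$, we have $H^*(F_m)=\bigoplus_\pi H_\pi$, summed over the set partitions $\pi$ of $\{1,\dots,m\}$. The summand $H_\pi$ lies in degree $(d-1)(m-|\pi|)$, where $|\pi|$ is the number of blocks, and $\sigma H_\pi=H_{\sigma\pi}$.

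**(F2)** [8] The map $H^*(B\mathfrak S_m)\to H^*(C_m)$ is onto if $p=2$ or $d$ is odd. For odd $p$ and even $d$, it is onto with coefficients $\mathbb F_p^\pm$. (These are the cases of Cohen's computation, with labels in $S^0$ and $S^1$ respectively, in which the Browder bracket of the generator vanishes. The homology then injects into that for $d=\infty$.)

**(F3)** [10] Let $t$ range over all linear forms in $t_1,\dots,t_k$ over $\mathbb F_p$. The product $\prod_t(1+t)$ has exactly $k$ nonzero homogeneous components of positive degree. Their degrees are $p^k-p^j$ for $0\le j<k$, and they freely generate $\mathbb F_p[t_1,\dots,t_k]^{GL_k(\mathbb F_p)}$.

For a finite group $\Gamma$, let $X_p\Gamma$ be a $\Gamma$-CW complex whose stabilizers are $p$-groups and in which every $p$-subgroup has a contractible fixed set. Let $X^{\rm sing}$ be its set of points with nontrivial stabilizer. For a $\mathbb Z_{(p)}[\Gamma]$-module $M$, put

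$$\Lambda^j(\Gamma;M)=H^j\big(\operatorname{Hom}_\Gamma(C_*(X_p\Gamma,X^{\rm sing}),M)\big).$$

These are the higher limits of [18], computed from the cellular chains of $X_p\Gamma$.

**(F4)** The group $\Lambda^j(\Gamma;M)$ vanishes for all $j$ if an element of order $p$ acts trivially on $M$ [18, Proposition 6.1]. It also vanishes when $j$ exceeds the largest rank of an elementary abelian $p$-subgroup of $\Gamma$ [16].

For a real vector bundle $\alpha$, let $\gamma(\alpha)$ be its total Stiefel–Whitney class if $p=2$, and the total Chern class of $\alpha\otimes\mathbb C$ modulo $p$ if $p$ is odd. Put $\kappa=1$ and $\kappa=2$ in these two cases.

**Lemma 3.** *Let $q=p^k>1$ and $h\ge1$. Assume that $p=2$ and $d\ge2h+1$, or that $p$ and $d$ are odd and $d\ge3h+1$. Then there is a graded ring homomorphism*

$$\varphi_q:H^*(C_q)\to\mathbb F_p[e]/(e^{h+1}),$$

*with $e$ in degree $\kappa(q-1)$, such that $\varphi_q(\gamma(\zeta_q))=1+e$.*

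**Proof.** Embed $E=(\mathbb Z/p)^k$ in $\mathfrak S_q$ by translations. Restriction to $E$, followed by reduction modulo nilpotent elements, gives a map

$$H^*(B\mathfrak S_q)\to\mathbb F_p[t_1,\dots,t_k],\tag{4.1}$$

with the $t_i$ in degree $\kappa$. The image is $GL_k(\mathbb F_p)$-invariant, since that group normalizes $E$ in $\mathfrak S_q$. The permutation representation restricts to the regular representation, so its class $\gamma$ maps to $\prod_t(1+t)$. Using (F3), send the component of degree $q-1$ to $e$ and the other generators to zero.

By (F2), it remains to show that the resulting map to $\mathbb F_p[e]/(e^{h+1})$ kills the kernel of $H^*(B\mathfrak S_q)\to H^*(C_q)$. This is automatic above degree $\kappa h(q-1)$, and

$$\kappa h(q-1)\le D:=(d-1)(q-q/p).$$

So it suffices that $H^j(BE)\to H^j(F_q/E)$ be injective for $j\le D$. This is the estimate of [4], whose proof we recall.

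An $E$-invariant partition consists of the cosets of a subgroup. It is therefore discrete or has at most $q/p$ blocks. By (F1), for $0<j<D$ the module $H^j(F_q)$ is a sum of modules induced from proper subgroups of $E$. By Shapiro's lemma, $H^*(E;H^j(F_q))$ is annihilated by $\prod_{t\ne0}t$. This element is not a zero divisor in $H^*(BE)$. In the spectral sequence of $F_q\to F_q/E\to BE$, all differentials from these rows to the bottom row therefore vanish. Differentials from higher rows land in degrees above $D$. ∎

### 4.3. A factorization forced by stability

Suppose a stable rule exists. By Lemma 2, $\zeta_m=\alpha\oplus\beta$ with ranks $l$ and $m-1-l$. Exchanging the summands, we assume in Sections 4.3–4.5 that $l\le(m-1)/2$.

Fix $p$ and $h$ as in Lemma 3. Let $\mathbf q=(q_1,\dots,q_s)$ be a list of powers of $p$, called *blocks*, with sum $m$. Blocks of size 1 are allowed. Placing configurations in $s$ disjoint balls gives a map $\prod_iC_{q_i}\to C_m$. It pulls $\zeta_m$ back to the sum of $\bigoplus_i\zeta_{q_i}$ and a trivial bundle. Lemma 3 and the Künneth formula give a ring homomorphism

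$$\varphi_{\mathbf q}:H^*(C_m)\to\mathbb F_p[e_i:q_i>1]/(e_i^{h+1}).$$

Put $e_i=0$ when $q_i=1$. Give $e_i$ the weight $q_i-1$, and write $\operatorname{wt}$ for the largest weight of a nonzero monomial. The elements $A=\varphi_{\mathbf q}\gamma(\alpha)$ and $B=\varphi_{\mathbf q}\gamma(\beta)$ have constant term 1 and satisfy

$$AB=\prod_i(1+e_i),\qquad \operatorname{wt}A\le l,\qquad\operatorname{wt}B\le m-1-l.\tag{4.2}$$

Since $d\ge2$, disjoint balls can be moved around one another. This gives two further properties.

- **Symmetry.** $A$ is unchanged when the variables of two equal blocks are exchanged.
- **Restriction.** Setting $e_i=0$ gives the element $A$ for the list in which $q_i$ is replaced by $q_i$ ones.

Now split $\mathbf q$ into a list $\mathbf q'$ with sum $m'$ and a list $\mathbf q''$ of $s''$ blocks, each larger than $l+1$. The variables of $\mathbf q''$ cannot occur in $A$. Therefore

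$$B=B'\prod_{\mathbf q''}(1+e_i),\qquad B'=A^{-1}\prod_{\mathbf q'}(1+e_i).$$

The product over $\mathbf q''$ has weight $m-m'-s''$ and shares no variable with $B'$. Hence

$$\operatorname{wt}B'\le m'+s''-1-l.\tag{4.3}$$

### 4.4. Proof of Theorem 1

**Lemma 4.** *In $\mathbb F_2[e_1,\dots,e_N]/(e_i^3)$, let $A$ be symmetric with constant term 1. Suppose that $N\ge3$ and $\deg A\le2$, or that $N=2$ and $\deg A\le1$. Then $A^{-1}\prod_i(1+e_i)$ has degree at least $N$.*

**Proof.** Write $A=1+a\sum e_i+b\sum_{i<j}e_ie_j+c\sum e_i^2$. Then

$$A^2=1+a\sum e_i^2+b\sum_{i<j}e_i^2e_j^2,\qquad A^{-1}=A\cdot A^2 .$$

Consider the monomial $e_1^2\cdots e_i^2\,e_{i+1}\cdots e_{i+j}$, which has degree $2i+j$. For $i=0,1,2,3$, its coefficients in $A\prod_k(1+e_k)$ are

$$u_j=1+aj+b\tbinom j2,\qquad a+c+bj,\qquad b,\qquad0 .$$

After multiplication by $A^2$, its coefficients $[i,j]$ in $A^{-1}\prod_k(1+e_k)$ are

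$$[0,j]=u_j,\quad[1,j]=a+c+bj+au_j,\quad[2,j]=b(1+u_j),\quad[3,j]=b(c+j).$$

In each case below, a monomial of degree at least $N$ survives.

- If $a=b=0$, then $[0,N]=1$.
- If $a=1$ and $b=0$, then $[1,j]=c+j$ is nonzero for $j=N-2$ or $j=N-1$.
- If $b=1$ and $N\ge4$, then $[3,j]$ is nonzero for $j=N-4$ or $j=N-3$.
- If $b=1$ and $N=3$, then $[3,0]=c$, $[2,1]=a$ and $[1,1]=1+a+c$ are not all zero. ∎

To prove Theorem 1, take $p=2$ and $h=2$. Let $q$ be the least power of 2 with $3(q-1)>l$. Then $q\le2l/3+2$. If $q\le4$, then $l\le8$ and the theorem holds. Assume $q\ge8$.

Put $m'=m$ if $m<8q$, and $m'=4q+(m\bmod4q)$ otherwise. Let $\mathbf q''$ be the binary expansion of $m-m'$. Its blocks are at least $4q>l+1$. Let $\mathbf q'$ consist of $N=\lfloor m'/q\rfloor\le7$ blocks of size $q$, together with ones.

Since $l<3(q-1)$, the element $A$ has degree at most 2 in the $N$ variables of $\mathbf q'$. Since $m\ge2l+1\ge3q-5\ge2q$, we have $N\ge2$. If $N=2$, then $m<3q$, so $l<2(q-1)$ and $\deg A\le1$.

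Lemma 4 gives $\operatorname{wt}B'\ge N(q-1)$. Using $m'\le Nq+q-1$ in (4.3), we obtain

$$l\le q+N+s''-2\le2l/3+N+s'' .$$

If $m\ge8q$, then $s''\le\log_2(m/(4q))\le\log_2m-5$. Otherwise $s''=0$ and $N\le5+\log_2N\le2+\log_2m$. In both cases $N+s''\le\log_2m+2$. Hence $l\le3\log_2m+6$. ∎

### 4.5. Proof of Theorem 2: necessity

Put $h=\lfloor4(l+1)+\log_2m\rfloor$. By Theorem 1 and the assumption on $d$, we have $d\ge2h+1$.

We first carry out Steps 1 and 2 for $p=2$. They give $l+1\le s_2(m)\le\log_2m+1$, and so $h\le5\log_2m+4$. There is then an odd $d'$ with $3h+1\le d'\le d-1$. For odd primes $p\le m$, we repeat the two steps after restricting $\alpha$ and $\beta$ to configurations in $\mathbb R^{d'}$.

*Step 1: the factorization holds without truncation.* Let $Q$ be the least power of $p$ exceeding $l+1$, so that $Q\le p(l+1)$. Let $m'$ be the least integer with $m'\equiv m\pmod Q$ and $m'\ge\min(m,2l+2)$. Let $\mathbf q''$ be the base-$p$ expansion of $m-m'$, with each power repeated according to its digit. Then

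$$m'\le(p+2)(l+1),\qquad s''\le(p-1)\log_2m .$$

For any list $\mathbf q'$ with sum $m'$, (4.3) gives

$$\operatorname{wt}A+\operatorname{wt}B'\le(p-1)\big(4(l+1)+\log_2m\big).$$

Every variable has weight at least $p-1$. So no exponent above $h$ arises when $A$ and $B'$ are multiplied, and $AB'=\prod_{\mathbf q'}(1+e_i)$ holds in the polynomial ring. By unique factorization,

$$A=\prod_{\mathbf q'}(1+e_i)^{a(q_i)},\qquad a(q_i)\in\{0,1\}.$$

The exponent is the coefficient of $e_i$ in $A$. By the restriction property it depends only on the block size, as the notation indicates, and not on the rest of the list.

*Step 2: all exponents vanish.* Suppose that $a(q)=1$ with $1<q\le m'$. Choose $\mathbf q'$ with $N=\lfloor m'/q\rfloor$ blocks of size $q$. Since $m'\le(N+1)q-1$,

$$2l\ge2N(q-1)\ge m'-1+(N-1)(q-2).\tag{4.4}$$

We first exclude $m=2l+1$, where $m'=m$ and both summands have rank $l$. If $m\ge9$, then (4.4) fails for $p=2$ and $q=4$. The same argument applies to $\beta$. So the variable of a block of size 4 has coefficient zero in both $A$ and $B$, contrary to (4.2). If $m\in\{3,5,7\}$, apply (4.2) in dimension 5 with $p=m$, $h=1$ and a single block. It gives $A=B=1$, again a contradiction.

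Thus $m'\ge2l+2$, and (4.4) shows that $a(q)=0$ whenever $1<q\le m'$.

Let $\mathbf q_0$ be the base-$p$ expansion of $m$. Only its blocks below $Q$ can occur in $A$, and these are also the blocks below $Q$ in the expansion of $m'$. By restriction,

$$\varphi_{\mathbf q_0}\gamma(\alpha)=1,\qquad\varphi_{\mathbf q_0}\gamma(\beta)=\prod_i(1+e_i).\tag{4.5}$$

The last product has weight $m-s_p(m)$. By (4.2), $l\le s_p(m)-1$.

We also obtain that $\alpha$ is orientable. Indeed, $H^1(C_m;\mathbb F_2)=\operatorname{Hom}(G,\mathbb F_2)$ is generated by $w_1(\zeta_m)$. This class is detected by a block of size 2, and $a(2)=0$. Hence the orientation character of $\beta$ is the sign character.

*Step 3: a repeated block costs one more.* Suppose that $\delta_p(m)=1$ and $l=s_p(m)-1$. Then $p$ is odd, and $\beta$ has rank $n=\sum_i(q_i-1)$, summed over $\mathbf q_0$.

Apply (F2) in the even dimension $d'+1$. The twisted Euler class $\chi(\beta)$ lifts to $H^n(BG;\mathbb F_p^\pm)$. Restrict the lift to the product $\prod_iE_i$ of the translation groups of the blocks, and reduce modulo nilpotent elements. The result is a homogeneous polynomial $f$ of degree $n/2$. A permutation that normalizes $\prod_iE_i$ multiplies $f$ by its sign.

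Let $t$ be a nonzero linear form on some $E_i$, and complete it to a coordinate system. Multiply $t$ by a generator of $\mathbb F_p^\times$ and fix the other coordinates. As a permutation of the block, this has $q_i/p$ cycles of length $p-1$ and fixes the remaining points, so it is odd. Every exponent of $t$ in $f$ is therefore congruent to $(p-1)/2$ modulo $p-1$.

It follows that $f$ is divisible by $\prod_i\Delta_i^{(p-1)/2}$, where $\Delta_i$ is the product of one nonzero form from each line of $E_i^*$. This product already has degree $n/2$, so $f$ is a scalar multiple of it. Exchanging two equal blocks fixes the product. That exchange is an odd permutation, because the blocks have odd size. Hence $f=0$.

Now work in dimension $d'$. By the construction (4.1), $f=0$ implies $\varphi_{\mathbf q_0}(\chi(\beta)^2)=0$. But $\chi(\beta)^2=\pm c_n(\beta\otimes\mathbb C)$, whose image is the nonzero monomial $\pm\prod_{q_i>1}e_i$ by (4.5). This contradiction proves necessity in (a).

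For (b), let $\alpha$ be a trivial subbundle of rank $l$, without exchanging summands. Then $A=1$ in (4.2), and the binary expansion of $m$ gives $l\le s_2(m)-1\le(m-1)/2$. So $l=l^*\le L(m)$ by (a). ∎

### 4.6. Proof of Theorem 2: existence

Let $1\le l\le L(m)$. Let $V$ be the Stiefel manifold of orthonormal $l$-frames in $\mathbb R^m_0$, and let $\mathcal EG$ be a free contractible $G$-CW complex. We shall construct a $G$-map $\mathcal EG\to V$.

This suffices. Composition with a classifying $G$-map $\mathcal Z\to\mathcal EG$ gives continuous equivariant targets. Their orthogonal complements form a stable rule of rank $m-1-l$. Lemma 1 then gives the statement about (2.2).

Every integer from 3 to 11 is a prime power or twice one, and has $L(m)=0$. Hence $m\ge12$ and $l\le s_2(m)-1\le m-3$, so $V$ is simply connected. For a set $I$ of primes, let $V_I$ be the Bousfield–Kan localization of $V$ at $I$ [6]. It is functorial in the space and in the coefficient ring, and so carries a $G$-action.

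**Lemma 5.** *For each prime $p\le m$ there is a $G$-map $\mathcal EG\to V_{\{p\}}$.*

**Proof.** Let $o(H)$ be the number of orbits of a subgroup $H\le G$ on $\{1,\dots,m\}$. The fixed set $V^H$ is the manifold of orthonormal $l$-frames in $\mathbb R^{o(H)-1}$. If $H$ is a $p$-group, its orbit sizes are powers of $p$, so

$$o(H)\ge s_p(m)\ge l+1 .$$

Equality in the first inequality forces the orbit sizes to be the base-$p$ expansion of $m$. If $o(H)\ge l+2$, then $V^H$ is either $SO(l+1)$ or simply connected. It is thus connected and simple, and

$$\pi_i(V^H)=0\qquad\text{for }i<o(H)-l-1.\tag{4.6}$$

Apply the localization functor to the diagram of fixed sets $H\mapsto V^H$. Elmendorf's theorem [14] gives a $G$-space $Y$ with natural weak equivalences $Y^H\to(V^H)_{\{p\}}$. In particular there is a $G$-map $Y\to V_{\{p\}}$. The space $\mathcal EG$ maps equivariantly to $X=X_pG$, so it is enough to construct a $G$-map $X\to Y$.

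Start with the subcomplex of points whose stabilizer has exactly $l+1$ orbits. If it is nonempty, then $l+1=s_p(m)$, and hence $\delta_p(m)=0$. The orbit partitions of these stabilizers have blocks of distinct sizes. They form a single $G$-set $G/J$, where $J$ preserves each block of one such partition. Sending a point to this partition is equivariant and constant on closed cells. Since $o(J)=l+1$, the set $Y^J$ is nonempty. We can therefore map this subcomplex to $Y$ through $G/J$.

Treat the remaining conjugacy classes of $p$-subgroups $H$ in order of decreasing size, and put $\Gamma=N_G(H)/H$. The map is already defined on the part $X^{>H}$ of $X^H$ with stabilizer larger than $H$. We must extend it to a $\Gamma$-map $X^H\to Y^H$.

The space $X^H$ is a model of $X_p\Gamma$. Its singular set is $X^{>H}$, because a proper subgroup of a $p$-group is properly contained in its normalizer. By equivariant obstruction theory [11, Section II.3], the obstructions lie in

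$$\Lambda^{i+1}\big(\Gamma;\pi_i(V^H)\otimes\mathbb Z_{(p)}\big),\qquad i\ge1.\tag{4.7}$$

If an element of order $p$ in $\Gamma$ preserves every $H$-orbit, it acts trivially on $V^H$. All the groups (4.7) then vanish by (F4).

Otherwise, take an elementary abelian $p$-subgroup $H'/H\le\Gamma$ of maximal rank $\rho$. It acts faithfully on the set of $H$-orbits. Let its orbits on that set have sizes $p^{k_j}$. A transitive abelian permutation group is regular, so

$$\rho\le\sum_jk_j\le\sum_j(p^{k_j}-1)=o(H)-o(H')\le o(H)-l-1 .$$

By (4.6), the coefficients in (4.7) vanish for $i<\rho$. For $i\ge\rho$ the group vanishes by (F4). So the extension always exists. ∎

It remains to combine the primes. For $I=\{p:p>m\}$, a $G$-map $\mathcal EG\to V_I$ exists. Indeed, $|G|$ is invertible on the homotopy groups of $V_I$, so all obstruction groups vanish. For the same reason, any two $G$-maps from $\mathcal EG$ to the rationalization $V_\emptyset$ are $G$-homotopic.

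For disjoint sets $I$ and $I'$, the natural $G$-map from $V_{I\cup I'}$ to the homotopy pullback of

$$V_I\longrightarrow V_\emptyset\longleftarrow V_{I'}$$

is a weak equivalence [6,17]. Two $G$-maps from $\mathcal EG$ to $V_I$ and $V_{I'}$, with a $G$-homotopy between them in $V_\emptyset$, define a $G$-map to this pullback. Since $\mathcal EG$ is free, that map lifts to $V_{I\cup I'}$ up to $G$-homotopy. After finitely many steps all primes are included, and we obtain a $G$-map $\mathcal EG\to V$. ∎

### 4.7. Proof of Proposition 1

The upper bound follows from $s_2(m)\le\log_2(m+1)$.

For large $x$, put $k=\lfloor\ln x/(\ln\ln x)^2\rfloor+3$. We count the integers $m\le x$ with $s_p(m)\le k$ for some prime $p\le m$.

Each $p\le\sqrt x$ accounts for at most $\binom{\lfloor\log_2x\rfloor+1+k}{k}=x^{o(1)}$ of them. If $p>\sqrt x$, then $m=ap+b$ with $1\le a\le k$ and $0\le b<k$. By Chebyshev's bound on the prime counting function [21], these primes account for at most

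$$k\sum_{a\le k}\pi(x/a)=O\Big(\frac{xk\ln k}{\ln x}\Big)=o(x)$$

integers. Every other $m\le x$ has $L(m)\ge k-1\ge\ln x/(\ln\ln x)^2$. The last function is eventually increasing, and the claim follows. ∎

## 5. Numerical values

The limit $L(m)$ is zero exactly when $m$ is a prime power or twice a prime power. Thus for $l=1$, the existence statement of Theorem 2 recovers that of [2] for configuration spaces. Table 1 lists further values.

**Table 1.** The limit $L(m)$ and an expansion that attains it.

| $m$ | Expansion | $L(m)$ |
|---|---|---|
| 100 | $2^6+2^5+2^2$ | 2 |
| 250 | $2\cdot5^3$ | 0 |
| 500 | $499+1$ | 1 |
| 1000 | $5^4+3\cdot5^3$ | 2 |
| 1024 | $2^{10}$ | 0 |
| 10000 | $3\cdot5^5+5^4$ | 2 |

For example, take 1000 training pairs with at least 320 features in each view. Among the ranks $1\le l\le998$, a stable algorithm exists exactly for $l=1,2,997,998$. With 1024 pairs and the same features, none exists for any $1\le l\le1022$.

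## 6. Conclusion

For a fixed number of pairs and admissible schedules, stability of gradient descent kernel CCA in the data is decided by the choice of targets. When both views have dimension at least $26\log_2m+57$, the best choice reaches the limit $L(m)$, and no other algorithm of fixed rank exceeds it.

These results do not affect convergence of the iteration on a fixed sample. They also do not estimate how often a random sample lies near a jump. We leave open the exact limit in lower dimensions, the case of algorithms whose rank varies with the sample, and the efficient computation of stable targets.
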